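\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[top=3.0cm,bottom=3.0cm,left=2.2cm,right=2.2cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\fu}{\boldsymbol{u}}
\newcommand{\fv}{\boldsymbol{v}}
\newcommand{\fw}{\boldsymbol{w}}
\newcommand{\fx}{\boldsymbol{x}}
\newcommand{\fb}{\boldsymbol{b}}
\newcommand{\fd}{\boldsymbol{d}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Limits of the eigenvalue bounds for block-triangular preconditioners]{Limits of the eigenvalue bounds for symmetric multiple saddle-point matrices with block-triangular preconditioners}
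\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For block-tridiagonal multiple saddle-point matrices with a block-triangular preconditioner, the non-real eigenvalues are known to lie in the disc $|\lambda-1|\le1$, and the real ones to be positive. We determine how far this extends to other connected block patterns in which coupled semi-definite diagonal blocks have opposite signs. Each statement holds for all systems with a given pattern if and only if the pattern is consistently ordered, in which case the system can be regrouped into tridiagonal form. For every other pattern, any complex number off the circle $|\lambda-1|=1$ can be an eigenvalue, and the disc bound fails even with exact Schur complements. Moreover, GMRES can stagnate for arbitrarily many steps on uniformly well-conditioned systems. For each such pattern we find the exact scaling of the approximate Schur complements that restores the disc bound, and the order of growth of the worst-case eigenvalues. For one pattern with six blocks, stagnation occurs with exact Schur complements.
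\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the preconditioning of a real symmetric multiple saddle-point system $\cA\fx=\fb$ whose blocks are coupled according to a graph. A \emph{pattern} is a connected bipartite graph $G$ on the vertices $0,1,\dots,N$, with $N\ge1$. We write $j\to k$ if $j$ and $k$ are adjacent and $j<k$, and we fix signs $\sigma_k=\pm1$ that are opposite on adjacent vertices. The blocks of $\cA$ are
\begin{equation}\label{eq:A}
\cA_{kk}=\sigma_kA_k,\qquad \cA_{kj}=B_{kj},\quad \cA_{jk}=B_{kj}^\top\quad(j\to k),
\end{equation}
and all others vanish. Every $A_k$ is symmetric positive semi-definite, and $\cA$ is assumed nonsingular.

A path gives the block-tridiagonal systems of \cite{SZ,CJL,BBP}, and a star gives the arrow-shaped systems of \cite{BB}. Adding one edge to a path gives, for odd $N\ge3$, the \emph{periodic pattern}
\begin{equation}\label{eq:periodic}
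\cA=\begin{bmatrix}
A_0&B_{10}^\top&&B_{N0}^\top\\
B_{10}&-A_1&\ddots&\\
&\ddots&\ddots&B_{N,N-1}^\top\\
B_{N0}&&B_{N,N-1}&-A_N
\end{bmatrix}.
\end{equation}
It appears, for instance, in time-periodic optimal control, when a one-step scheme is used, the control is eliminated, and the states and adjoints are listed in order of time.

Block-triangular preconditioners keep the strictly upper block triangle of $\cA$ and place signed approximate Schur complements on the diagonal. Their spectra have been described for two blocks in \cite{Sim,Notay} and for three blocks in \cite{Balani,BFM,LH}. Bergamaschi, Bergamaschi and Pearson \cite{BBP} treat a path of any length. They show that the non-real eigenvalues lie in the disc of centre $1$ and radius $1$, and that the real eigenvalues are positive. Neither conclusion depends on the number of blocks or on the quality of the approximations, so it is natural to ask whether the path is needed. The question is raised for arrow-shaped matrices in \cite{BB}. All patterns with at most three blocks are trees, and we are not aware of a corresponding analysis for patterns with cycles.

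Our contribution is to show that the setting of \cite{BBP} is maximal. The two conclusions hold for a pattern exactly when it is consistently ordered in the sense of Young \cite{Young}, and then the matrix and the preconditioner can be regrouped into the tridiagonal setting. For all other patterns, every complex number off the boundary of the disc can be an eigenvalue, and the non-real eigenvalues are unbounded even with exact Schur complements. We then determine what survives. A recurrence along the graph gives the exact scaling of the approximate Schur complements that restores the disc bound. The most unbalanced cycle gives the order of growth of the eigenvalues as the approximations deteriorate.

The same dichotomy holds for GMRES. Suppose that the approximate Schur complements form a uniformly good block-diagonal preconditioner. For a consistently ordered pattern, the triangular preconditioner then gives iteration counts bounded independently of the block sizes. For any other pattern, GMRES may make no progress for $n-1$ steps, with blocks of any even order $n$. For the periodic pattern with sufficiently many blocks, this happens with arbitrarily accurate Schur complements and a corner block that is exponentially small in $N$. Stagnation is of course well known for general matrices \cite{NRT,GPS}. The point here is that it is produced by this preconditioner.

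Sufficiency of consistent ordering for the eigenvalue bounds is essentially the result of \cite{BBP}, and we include a short proof by Young's diagonal similarity. The converse and the quantitative results are, to our knowledge, new. The closest classical work is that of Varga \cite{Varga}, who compared consistent and inconsistent orderings for successive overrelaxation by means of Perron--Frobenius theory. We borrow that idea in Section \ref{sec:threshold}.

Section \ref{sec:prec} sets up the eigenvalue problem. Section \ref{sec:eig} proves the dichotomy for the eigenvalues. The scaling threshold is found in Section \ref{sec:threshold} and the order of growth in Section \ref{sec:growth}. Section \ref{sec:gmres} treats GMRES, Section \ref{sec:examples} works out two examples, and Section \ref{sec:conc} concludes.

\section{Block-Triangular Preconditioner}\label{sec:prec}

Given symmetric positive definite matrices $\hS_0,\dots,\hS_N$, the preconditioner $\cP$ has the blocks
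\[
\cP_{kk}=\sigma_k\hS_k,\qquad \cP_{jk}=B_{kj}^\top\quad(j\to k),
\]
and no others. We call the pair $(\cA,\cP)$ a \emph{system with pattern $G$}. Its \emph{eigenvalues} are those of $\cP^{-1}\cA$. The system satisfies the \emph{disc bound} if all its non-real eigenvalues obey $|\lambda-1|\le1$.

As for arrow-shaped matrices \cite{BB}, there are two natural targets for $\hS_k$. The \emph{full Schur complements} $S_k$ are defined, when they exist, by letting $\sigma_kS_k$ be the pivots of the block $LDL^\top$ factorization of $\cA$. The \emph{incomplete Schur complements} are
\[
\tS_k=A_k+\sum_{j:\,j\to k}B_{kj}\hS_j^{-1}B_{kj}^\top .
\]
For a path, these are the matrices denoted by the same symbols in \cite{BBP}.

Let $\cD=\diag(\hS_k)$ and $\Sigma=\diag(\sigma_kI)$. Define a block-diagonal matrix $E$ and a strictly lower block-triangular matrix $R$ by
\[
E_k=\hS_k^{-1/2}A_k\hS_k^{-1/2},\qquad R_{kj}=\sigma_k\hS_k^{-1/2}B_{kj}\hS_j^{-1/2}\quad(j\to k).
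\]
Since adjacent signs are opposite,
\[
\Sigma\cD^{-1/2}\cA\cD^{-1/2}=E+R-R^*,\qquad \Sigma\cD^{-1/2}\cP\cD^{-1/2}=I-R^* .
\]
Hence $\cP^{-1}\cA$ is similar to $T=(E+R-R^*)(I-R^*)^{-1}$. Throughout the paper $\mu=\lambda-1$, and
\begin{equation}\label{eq:M}
M(\mu):=(\lambda I-T)(I-R^*)=(1+\mu)I-E-R-\mu R^* .
\end{equation}
The polynomial $\det M(\mu)$ is monic, and its roots give the eigenvalues. We also note that
\begin{equation}\label{eq:beta}
\tS_k\preceq\beta\hS_k\quad\Longleftrightarrow\quad E_k+\sum_{j:\,j\to k}R_{kj}R_{kj}^*\preceq\beta I .
\end{equation}

\begin{Definition}
The pattern $G$ is \emph{consistently ordered} if there are integers $\ell_0,\dots,\ell_N$, called levels, with $\ell_k=\ell_j+1$ whenever $j\to k$.
\end{Definition}

In that case, grouping the blocks by level makes $\cA$ block-tridiagonal, with diagonal blocks of alternating sign, and makes $\cP$ block upper bidiagonal.

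Traverse a cycle of $G$ so that the vertex index increases along $p$ edges and decreases along $q$ edges, with $p\ge q\ge1$. The cycle is \emph{unbalanced} if $p>q$. Levels exist if and only if no cycle is unbalanced. Thus all trees are consistently ordered, whereas \eqref{eq:periodic}, with $p=N$ and $q=1$, is not. We shall twice use the following observation, obtained by taking $\ell_k=\log(\delta_k/\delta_0)/\log t$:
\begin{equation}\label{eq:levels}
\text{if $\delta_k>0$, $0<t\ne1$, and $\delta_k=t\delta_j$ for all $j\to k$, then $G$ is consistently ordered.}
\end{equation}

\begin{Definition}
A \emph{scalar model} consists of numbers $e_k\ge0$ and $r_{kj}\in\mathbb C$, for $j\to k$. We put $E=\diag(e_k)$ and $R=(r_{kj})$, and define $T$ and $M$ as above. The associated real system is
\[
\hS_k=I_2,\qquad A_k=e_kI_2,\qquad
B_{kj}=\sigma_k\begin{bmatrix}\re r_{kj}&-\im r_{kj}\\ \im r_{kj}&\re r_{kj}\end{bmatrix}.
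\]
\end{Definition}

This is the usual identification of $\mathbb C$ with $\mathbb R^2$. The eigenvalues of the real system are therefore those of the model together with their conjugates. The pivots of $E+R-R^*$ are real, because this matrix is $\Sigma$ times a Hermitian matrix, and $S_k$ is the $k$-th pivot times $I_2$. If all $e_k>0$, then $E+R-R^*$ has a positive definite Hermitian part, so $\cA$ is nonsingular. All our examples are direct sums of such systems.

\begin{Lemma}\label{lem:cycle}
Suppose that, in a scalar model, $r_{kj}=0$ except on the edges of a cycle $C$. Then the principal submatrix $M_C$ on the vertices of $C$ is a direct summand of $M$, and
\begin{equation}\label{eq:cycle}
\det M_C(\mu)=h(\mu)-\omega\mu^p-\overline\omega\mu^q,\qquad
h(\mu)=\sum_{F}\ \prod_{(j\to k)\in F}\bigl(-\mu|r_{kj}|^2\bigr)\prod_{l\in C\text{ not covered by }F}M_{ll}.
\end{equation}
Here $F$ runs over the matchings of $C$, and $\omega$ is the product of $\overline r_{kj}$ over the $p$ increasing edges and of $r_{kj}$ over the $q$ decreasing edges. The formula holds for arbitrary values of the diagonal entries $M_{ll}$.
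\end{Lemma}
\begin{proof}
We have $M_{kj}=-r_{kj}$ and $M_{jk}=-\mu\overline r_{kj}$ for $j\to k$. The only permutations that contribute to the determinant are the products of disjoint transpositions along edges, which give $h$, and the two rotations of $C$.
\end{proof}

\begin{Lemma}\label{lem:winding}
Let $\Phi$ be a continuous complex function on the disc $|g|\le\gamma$, and let $a\in\mathbb C$. If $|\Phi(g)-ag|<|a|\gamma$ for $|g|=\gamma$, then $\Phi$ has a zero in the disc.
\end{Lemma}
\begin{proof}
On the boundary circle, $\Phi$ has the same winding number about $0$ as $g\mapsto ag$, namely $1$.
\end{proof}

\section{Complex and real eigenvalues}\label{sec:eig}

We begin with the conclusions of \cite{BBP}, in the form needed here. As we make no rank assumptions, the disc is closed.

\begin{Lemma}\label{lem:consistent}
If $G$ is consistently ordered, then every system with pattern $G$ satisfies the disc bound, and its real eigenvalues are positive. Moreover, $\|M(-1-s)^{-1}\|\le(1+s)^{N/2}/s$ for all $s>0$.
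\end{Lemma}
\begin{proof}
Let $\mu=z^2\ne0$ and $Z=\diag(z^{\ell_k}I)$. Then
\begin{equation}\label{eq:young}
ZM(\mu)Z^{-1}=(1+z^2)I-E-z(R+R^*).
\end{equation}
If $\fv$ is a unit null vector of this matrix, then $z$ is a root of the real polynomial $z^2-\fv^*(R+R^*)\fv\,z+1-\fv^*E\fv$. If $\mu$ is non-real or negative, then $z$ is non-real, and so $|\mu|=|z|^2=1-\fv^*E\fv\le1$. Since $\lambda\ne0$, the first two claims follow. For $z=\ii\sqrt{1+s}$, the Hermitian part of \eqref{eq:young} is $-sI-E$, so the inverse has norm at most $1/s$. Finally, $\|Z\|\,\|Z^{-1}\|\le(1+s)^{N/2}$.
\end{proof}

\begin{Theorem}\label{thm:everything}
Suppose that $G$ is not consistently ordered. Then every $\lambda\in\mathbb C$ with $|\lambda-1|\ne1$ is an eigenvalue of a scalar model with pattern $G$ and $E=I$. For $\lambda\ne1$, the matrix $R$ can be chosen to depend continuously on $\lambda$.
\end{Theorem}
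\begin{proof}
For $\lambda=1$ take $R=0$. Now let $|\mu|\notin\{0,1\}$, and let $\one$ be the vector of ones. With $E=I$, the equation $M(\mu)\one=0$ reads
\begin{equation}\label{eq:linear}
(R+\mu R^*)\one=\mu\one .
\end{equation}
The left-hand side is a real-linear function of the numbers $r_{kj}$. We show that it is onto $\mathbb C^{N+1}$. Otherwise there is $\fd\ne0$ such that, for every $R$,
\[
0=\re\fd^*(R+\mu R^*)\one=\sum_{j\to k}\re\bigl((\overline d_k+\overline\mu d_j)\,r_{kj}\bigr).
\]
Then $|d_k|=|\mu|\,|d_j|$ for all $j\to k$. As $G$ is connected, no $d_k$ vanishes, and \eqref{eq:levels} gives a contradiction. Hence \eqref{eq:linear} is solvable. Its minimum-norm solution is continuous in $\mu$, since the underlying real matrix has full row rank.
\end{proof}

\begin{Remark}
The circle has to be excluded. Let all $A_k$ be definite, let $\mu=z^2$ with $|z|=1$, and let $M(\mu)\fu=0$ with $\fu\ne0$. The imaginary part of $\overline z\,\fu^*M(\mu)\fu$ is $(\im z)\,\fu^*E\fu$, which forces $\mu=1$. Thus, for every pattern, an eigenvalue can leave the disc only through the point $\lambda=2$. Under a consistent ordering it must then stay on the real axis. Under any other ordering it can reach every point outside the disc.
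\end{Remark}

In Theorem \ref{thm:everything} the matrices $\hS_k$ may be poor approximations. The next result shows that exactness does not restore the disc bound, whatever radius is allowed.

\begin{Theorem}\label{thm:full}
Suppose that $G$ is not consistently ordered. For every $f\ge1$ there is a system with pattern $G$, with all $A_k$ definite and $\hS_k=S_k$ for all $k$, that has a non-real eigenvalue with $|\lambda-1|>f^2$.
\end{Theorem}
\begin{proof}
Let $C$ be an unbalanced cycle, of length $m\ge4$. Let $i$ be its smallest vertex and let $j<k$ be the neighbours of $i$ on $C$. For $\varepsilon\ge0$ put
\[
e_j=\varepsilon,\qquad e_l=1\quad(l\ne j),\qquad r_{ji}=1,\qquad r_{ki}=f .
\]
Give one of the remaining edges of $C$ the value $\ii\varepsilon$, the others the value $\varepsilon$, and all edges outside $C$ the value $0$.

For $\varepsilon=0$, only $i,j,k$ are coupled. The corresponding submatrix of $E+R-R^*$ is
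\[
\begin{bmatrix}1&-1&-f\\1&0&0\\f&0&1\end{bmatrix},
\]
whose leading minors all equal $1$. So all pivots equal $1$. Moreover,
\[
\det M_C(\mu)=\mu^{m-2}\bigl(\mu^2-f^2(1+\mu)\bigr),
\]
which has a real root $\mu_0>f^2$.

For small $\varepsilon>0$ the pivots $\pi_l$ are close to $1$. Multiply $E$ and $R$ on both sides by $\diag(\pi_l^{-1/2})$. The new model has all pivots equal to $1$, so its real system has $\hS_l=S_l$. By continuity, $\det M_C$ has a root that tends to $\mu_0$ as $\varepsilon\to0$. This root is not real for small $\varepsilon>0$. Indeed, $\omega$ is non-zero and purely imaginary, and \eqref{eq:cycle} gives
\[
\im\det M_C(\mu)=-(\im\omega)(\mu^p-\mu^q)\ne0\qquad\text{for all real }\mu>1 .\qedhere
\]
\end{proof}

\begin{Remark}
The conclusion of Theorem \ref{thm:full} persists under small changes of the $B_{kj}$, with the $S_k$ recomputed. All these blocks may therefore be taken nonsingular.
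\end{Remark}

\begin{Remark}
The requirement of opposite signs is also necessary for the disc bound. For $a>2$ and
$\cA=\left[\begin{smallmatrix}a&1\\1&a\end{smallmatrix}\right]$,
$\cP=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$,
the eigenvalues satisfy $(\mu-a+1)^2+\mu=0$. They are non-real, with $|\mu|=a-1>1$.
\end{Remark}

\section{The exact scaling threshold for the disc bound}\label{sec:threshold}

We now ask for the largest $\beta$ such that the conditions $\tS_k\preceq\beta\hS_k$ imply the disc bound. The answer is given by a recurrence that runs backwards through the graph.

\begin{Definition}\label{def:rec}
For $\beta>0$ and $k=N,N-1,\dots,0$, set
\begin{equation}\label{eq:rec}
\tau_k=\sum_{l:\,k\to l}c_l,\qquad c_k=\frac{\beta}{2-\tau_k},
\end{equation}
stopping as soon as $\beta+\tau_k>2$. We call $\beta$ \emph{admissible} if this never happens, in which case $0<c_k\le1$ for all $k$. We denote by $\beta_*(G)$ the supremum of the admissible values.
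\end{Definition}

\begin{Lemma}\label{lem:admissible}
The admissible values form the interval $(0,\beta_*(G)]$. If each vertex has at most $\Delta_+$ neighbours of larger index, then $\beta_*(G)\ge1/\Delta_+$. If $G$ is not consistently ordered, then $\beta_*(G)<1$.
\end{Lemma}
\begin{proof}
For $\beta=1/\Delta_+$, induction gives $\tau_k\le1$ and $c_k\le\beta$, so this value is admissible. Also by induction, decreasing an admissible $\beta$ does not increase any $\tau_k$. Admissible values are at most $2$. Their supremum is admissible by continuity, as the denominators in \eqref{eq:rec} are at least $\beta$.

An unbalanced cycle has two consecutive increasing edges. At the start of the maximal increasing run that contains them, we find vertices with $i\to j\to l$ and $i\to k$, where $k\ne j$. If $\beta=1$ were admissible, we would have $c_k,c_l\ge1/2$ and hence $c_j\ge2/3$. Then $1+\tau_i\ge13/6$, a contradiction.
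\end{proof}

\begin{Theorem}\label{thm:threshold}
Let $G$ be a pattern.
\begin{enumerate}[(i)]
\item If $\tS_k\preceq\beta_*(G)\,\hS_k$ for all $k$, then all eigenvalues satisfy $|\lambda-1|\le1$.
\item If $G$ is not consistently ordered and $\beta>\beta_*(G)$, then the disc bound fails for some system with pattern $G$ in which all $A_k$ and $B_{kj}$ are nonsingular and $\tS_k=\beta\hS_k$ for all $k$.
\end{enumerate}
\end{Theorem}
\begin{proof}
(i) Let $\beta=\beta_*(G)$. For $j\to k$ we have
\[
2|\fu_k^*R_{kj}\fu_j|\le c_k\|\fu_j\|^2+c_k^{-1}\|R_{kj}^*\fu_k\|^2 .
\]
Also $E_k\preceq c_k^{-1}E_k$. Summing and using \eqref{eq:beta}, we obtain
\[
\fu^*(E+R+R^*)\fu\le\sum_k\Bigl(\frac{\beta}{c_k}+\tau_k\Bigr)\|\fu_k\|^2=2\|\fu\|^2 .
\]
Thus $H=2I-E-R-R^*\succeq0$. We may assume $H\succ0$, by replacing $(E,R)$ with $(tE,tR)$ and letting $t\uparrow1$.

We now argue as in the Ostrowski--Reich theorem \cite{Ostrowski}. Let $M(\mu)\fu=0$ with $\|\fu\|=1$, and put $e=\fu^*E\fu\ge0$ and $\zeta=1-\fu^*R\fu$. Then $\zeta-e+\mu\overline\zeta=0$ and $\fu^*H\fu=2\re\zeta-e>0$. Hence $\zeta\ne0$ and
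\[
|\mu|^2|\zeta|^2=|\zeta-e|^2=|\zeta|^2-e\,\fu^*H\fu\le|\zeta|^2 .
\]

(ii) We first construct a real eigenvalue larger than $2$, and then move it off the real axis. Let $i$ be the index at which the recurrence stops. Put $x_k=0$ for $k<i$ and $x_i=1$. For $k>i$ define successively
\[
y_k=\Bigl(\sum_{j:\,j\to k}x_j^2\Bigr)^{1/2},\qquad x_k=\frac{c_ky_k}{\sqrt\beta}.
\]
Let $e_i=\beta$, and let $r_{kj}=\sqrt\beta\,x_j/y_k$ whenever $j\to k$, $k>i$ and $y_k>0$. All other $e_k$ and $r_{kj}$ are zero. Then $e_k+\sum_jr_{kj}^2\le\beta$ for all $k$. For $k>i$,
\[
2x_k\sum_{j:\,j\to k}r_{kj}x_j=2\sqrt\beta\,x_ky_k=c_ky_k^2+(2-\tau_k)x_k^2 .
\]
Since $\sum_{k>i}c_ky_k^2=\sum_{j\ge i}\tau_jx_j^2$, it follows that
\begin{equation}\label{eq:strict}
\fx^\top(E+R+R^\top)\fx=\beta+\tau_i+2\sum_{k>i}x_k^2>2\,\fx^\top\fx .
\end{equation}
Shrink $E$ and $R$ slightly, add a small positive number to every $r_{kj}$, and then increase the $e_k$. In this way we preserve the strict inequality between the two ends of \eqref{eq:strict} and achieve
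\begin{equation}\label{eq:normal}
e_k>0,\qquad r_{kj}>0,\qquad e_k+\sum_{j:\,j\to k}|r_{kj}|^2=\beta .
\end{equation}

For $\mu\ge1$ the matrix $E+R+\mu R^\top$ is non-negative and irreducible. Its Perron root exceeds $1+\mu$ at $\mu=1$, by \eqref{eq:strict}. It is $o(\mu)$ as $\mu\to\infty$, because $R^\top$ is nilpotent. So it equals $1+\mu_0$ at some $\mu_0>1$. By the Perron--Frobenius theorem, the adjugate of $M(\mu_0)$ has the form $\fv\fw^\top$ with positive vectors $\fv$ and $\fw$. By \eqref{eq:levels}, applied to $\delta_k=w_k/v_k$, there is an edge $j\to k$ with $w_kv_j\ne\mu_0w_jv_k$.

Multiply $r_{kj}$ on this edge by $\exp(\ii\theta)$, and let $\Psi(\mu,\theta)$ be the resulting determinant of $M$. Jacobi's formula gives
\[
\frac{\partial\Psi}{\partial\theta}(\mu_0,0)=-\ii\,r_{kj}\,(w_kv_j-\mu_0w_jv_k).
\]
Thus $\partial_\theta\im\Psi\ne0$ for real $(\mu,\theta)$ near $(\mu_0,0)$, while $\im\Psi(\mu,0)=0$ for all real $\mu$. Consequently there is a neighbourhood of $\mu_0$ in which $\Psi(\cdot,\theta)$ has no real root for small $\theta\ne0$. It does have a root that tends to $\mu_0$ as $\theta\to0$. This root is non-real and has modulus larger than $1$. The moduli in \eqref{eq:normal} are unchanged, so $\tS_k=\beta\hS_k$ for all $k$.
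\end{proof}

\begin{Remark}
By Lemma \ref{lem:admissible}, part (ii) applies with $\beta=1$, that is, with exact incomplete Schur complements. For an explicit instance take \eqref{eq:periodic} with $N=3$, $e_0=1$, $e_1=e_2=e_3=0$, $r_{10}=r_{21}=1$, $r_{32}=3/5$ and $r_{30}=4\ii/5$. Then
\[
25\det M(\mu)=\mu\bigl(25\mu^3-12\ii(\mu^2-1)-16(\mu+1)\bigr),
\]
and one eigenvalue is $\lambda\approx2.094+0.032\,\ii$.
\end{Remark}

\section{Bounds for the eigenvalues of largest modulus}\label{sec:growth}

For large $\beta$, the size of the eigenvalues is governed by
\[
\chi=\max_C\frac{p+q}{q},
\]
where $C$ runs over the cycles of $G$, and $\chi=2$ for a tree. Thus $\chi>2$ exactly when $G$ is not consistently ordered. This ratio, and the potentials used in the next proof, come from the theory of graph colouring \cite{Minty,GTZ}. Let $\Delta$ be the largest degree in $G$.

\begin{Theorem}\label{thm:growth}
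Let $\beta\ge2$. If $\tS_k\preceq\beta\hS_k$ for all $k$, then all eigenvalues satisfy
\[
|\lambda-1|\le\bigl(2\Delta\sqrt\beta\,\bigr)^\chi .
\]
Conversely, if $\chi>2$, then every $\lambda\in\mathbb C$ with
\begin{equation}\label{eq:annulus}
3^{2\chi/(\chi-2)}\le|\lambda-1|\le\bigl(\sqrt\beta/6\bigr)^\chi
\end{equation}
is an eigenvalue of a system with pattern $G$ and $\hS_k\preceq\tS_k\preceq\beta\hS_k$ for all $k$.
\end{Theorem}
\begin{proof}
Write $t=|\mu|$. Give each increasing step along an edge the length $1-1/\chi$, and each decreasing step the length $-1/\chi$. By the definition of $\chi$, no closed walk has negative length. The shortest distances $\nu_k$ from vertex $0$ therefore exist, and they satisfy
\[
1/\chi\le\nu_k-\nu_j\le1-1/\chi\qquad(j\to k).
\]
Let $t\ge1$ and $Z=\diag(t^{\nu_k}I)$. By \eqref{eq:beta}, each off-diagonal block of $ZM(\mu)Z^{-1}$ has norm at most $\sqrt\beta\,t^{1-1/\chi}$, and $\|I-E_k\|\le\beta$. If this matrix has a null vector, the block row of its largest component gives
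\[
t\le\beta+\Delta\sqrt\beta\,t^{1-1/\chi}.
\]
Hence $t\le2\beta$ or $t^{1/\chi}\le2\Delta\sqrt\beta$. Either implies the upper bound.

For the converse, choose a cycle $C$ of length $m=p+q\ge4$ with $m/q=\chi$, and put $b=\sqrt\beta/2$. Take $E=I$. Give one decreasing edge of $C$ the value $g$, with $|g|\le b$, the other edges of $C$ the value $b$, and all remaining edges the value $0$. Then $I\preceq\tS_k\preceq(1+2b^2)I\preceq\beta I$, and $\omega=b^{m-1}g$.

A matching of $C$ is determined by the vertices it covers, except for the two perfect matchings. Hence $|h(\mu)|\le2(t+b\sqrt t)^m$. Also $|\overline\omega\mu^q|\le(b\sqrt t)^m$. For $|g|=b$ and $t$ as in \eqref{eq:annulus}, we obtain
\[
\frac{|h(\mu)-\overline\omega\mu^q|}{|\omega\mu^p|}
\le3\Bigl(\frac{t^{1/\chi}}{b}+t^{1/\chi-1/2}\Bigr)^m\le3\Bigl(\frac23\Bigr)^4<1 .
\]
By Lemmas \ref{lem:cycle} and \ref{lem:winding}, $\det M_C(\mu)=0$ for some $|g|\le b$.
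\end{proof}

\begin{Remark}
For a fixed pattern that is not consistently ordered, the worst non-real eigenvalues and the worst negative eigenvalues thus have modulus $\Theta(\beta^{\chi/2})$ as $\beta\to\infty$. For a path, the largest eigenvalue is $O(\beta)$. The single corner block in \eqref{eq:periodic} raises the worst case to $\Theta(\beta^{(N+1)/2})$.
\end{Remark}

\section{GMRES convergence}\label{sec:gmres}

We consider right-preconditioned GMRES with zero initial guess, minimizing the residual in the norm defined by $\cD^{-1}$. In all our examples $\cD=I$, so this is the Euclidean norm. With $\fv=\Sigma\cD^{-1/2}\fb$, the residual norm after $j$ steps is the minimum of $\|\psi(T)\fv\|$ over the polynomials $\psi$ of degree at most $j$ with $\psi(0)=1$. The minimum is the same for real and for complex coefficients.

\begin{Definition}
A system is \emph{$\kappa$-uniform} if all eigenvalues of $\cD^{-1}\cA$ have modulus in $[1/\kappa,\kappa]$. GMRES is \emph{robust} on a class of systems with pattern $G$ if, for every $\kappa$, some fixed number of steps halves the residual norm for all $\kappa$-uniform systems in the class and all right-hand sides.
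\end{Definition}

A system is $\kappa$-uniform exactly when the singular values of $E+R-R^*$ lie in $[1/\kappa,\kappa]$. This is the usual condition under which MINRES, preconditioned by $\cD$, converges independently of the dimension.

The first of the following lemmas is a standard argument from polynomial approximation, see \cite{Nev}. The second uses the familiar example of equally spaced eigenvalues on a circle, see \cite{NRT}.

\begin{Lemma}\label{lem:robust}
Let $\phi$ be continuous on $(0,\infty)$. GMRES is robust on the class of systems with pattern $G$ for which $\|M(-1-s)^{-1}\|\le\phi(s)$ for all $s>0$.
\end{Lemma}
\begin{proof}
For a $\kappa$-uniform system, $\|R\|\le N\kappa$ and $R^{N+1}=0$. So $\|T\|$ and $\|T^{-1}\|$ are bounded by some $K_0=K_0(\kappa,N)$. A Neumann series bounds $(T+sI)^{-1}$ for $0\le s\le1/(2K_0)$ and for $s\ge2K_0$. For the remaining $s>0$ we use $(T+sI)^{-1}=-(I-R^*)M(-1-s)^{-1}$. Hence there is $K=K(\kappa,N,\phi)\ge1$ with $\|T\|\le K$ and $\|(T+sI)^{-1}\|\le K$ for all $s\ge0$.

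Let $\Omega$ consist of the points with $|\lambda|\le2K$ whose distance from $(-\infty,0]$ is at least $1/(2K)$. The spectrum of $T$ lies in the interior of $\Omega$, and $\|(\lambda I-T)^{-1}\|\le2K$ on its boundary. The complement of $\Omega$ is connected and contains $0$. By Runge's theorem, $1/\lambda$ is a uniform limit of polynomials on $\Omega$. So there are polynomials $\psi$ with $\psi(0)=1$ that are arbitrarily small on $\Omega$. By Cauchy's formula, one of them, depending only on $K$, satisfies $\|\psi(T)\|\le1/2$.
\end{proof}

\begin{Lemma}\label{lem:stagnation}
Let $n$ be even and $\varrho>0$. Suppose that each point of the circle $|\lambda|=\varrho$ is an eigenvalue of a member of a given family of scalar models with pattern $G$. Then there is a direct sum of $n/2$ of the associated real systems, with $n\times n$ blocks, and a right-hand side, for which the first $n-1$ steps of GMRES leave the residual norm unchanged.
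\end{Lemma}
\begin{proof}
Let $\lambda_1,\dots,\lambda_n$ be the roots of $\lambda^n=-\varrho^n$, the first $n/2$ lying in the upper half-plane. For each $j\le n/2$ choose a model and a unit eigenvector of its matrix $T$ for $\lambda_j$. Form the direct sum of the real systems, and let $\fv$ consist of the real forms of these eigenvectors. For a real polynomial $\psi(\lambda)=\sum_{l<n}\psi_l\lambda^l$ with $\psi_0=1$, conjugate symmetry and the discrete Parseval identity give
\[
\|\psi(T)\fv\|^2=\sum_{j=1}^{n/2}|\psi(\lambda_j)|^2=\frac12\sum_{j=1}^{n}|\psi(\lambda_j)|^2
=\frac n2\sum_{l<n}\psi_l^2\varrho^{2l}\ge\frac n2=\|\fv\|^2 .\qedhere
\]
\end{proof}

In this situation we say that GMRES \emph{stagnates for $n-1$ steps}.

\begin{Theorem}\label{thm:gmres}
If $G$ is consistently ordered, then GMRES is robust on the class of all systems with pattern $G$. Otherwise there is $\kappa=\kappa(G)$ such that, for every even $n$, GMRES stagnates for $n-1$ steps on some $\kappa$-uniform system with pattern $G$ and $A_k=\hS_k=I_n$.
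\end{Theorem}
\begin{proof}
The first claim follows from Lemmas \ref{lem:consistent} and \ref{lem:robust}. For the second, apply Theorem \ref{thm:everything} on the circle $|\lambda|=3$. By continuity, $\|R\|$ is bounded there. The singular values of $I+R-R^*$ lie in $[1,1+2\|R\|]$, and $\kappa$-uniformity is preserved by direct sums. Lemma \ref{lem:stagnation} completes the proof.
\end{proof}

\begin{Corollary}
For a pattern $G$, the following statements are equivalent.
\begin{enumerate}[(a)]
\item $G$ is consistently ordered.
\item Every system with pattern $G$ satisfies the disc bound.
\item Every such system with $\hS_k=\tS_k$ for all $k$ satisfies the disc bound.
\item The non-real eigenvalues of all such systems with $\hS_k=S_k$ for all $k$ form a bounded set.
\item The real eigenvalues of every system with pattern $G$ are positive.
\item GMRES is robust on the class of all systems with pattern $G$.
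\end{enumerate}
\end{Corollary}
\begin{proof}
Statement (a) implies the others by Lemma \ref{lem:consistent} and Theorem \ref{thm:gmres}. If (a) fails, then (b) and (e) fail by Theorem \ref{thm:everything}, (c) by Lemma \ref{lem:admissible} and Theorem \ref{thm:threshold}, (d) by Theorem \ref{thm:full}, and (f) by Theorem \ref{thm:gmres}.
\end{proof}

\begin{Remark}\label{rem:renumber}
Every pattern becomes consistently ordered if its vertices are renumbered in order of their distance from vertex $0$. If each $\hS_k$ stays with its block, this does not change $\kappa$. The stagnation in Theorem \ref{thm:gmres} is therefore caused only by the choice of which off-diagonal blocks enter $\cP$.
\end{Remark}

\section{Examples}\label{sec:examples}

\subsection{Periodic multiple saddle-point systems}
Uniformly in the number of blocks, the pattern \eqref{eq:periodic} has two sharp thresholds: $\beta=8/9$ for the disc bound and $\beta=1$ for GMRES.

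\begin{Theorem}\label{thm:periodic}
Consider the periodic pattern with odd $N\ge3$.
\begin{enumerate}[(i)]
\item The conditions $\tS_k\preceq\beta\hS_k$ imply the disc bound for every such $N$ if and only if $\beta\le8/9$.
\item For each $N$, the systems with $\tS_k\preceq\hS_k$ for all $k$ have no negative eigenvalues, and GMRES is robust on them.
\item Let $0<\varepsilon\le1$, and let $N$ be so large that $\gamma:=40(1+\varepsilon/2)^{-N/4}\le\varepsilon/8$. There is $\kappa=\kappa(\varepsilon,N)$ such that, for every even $n$, GMRES stagnates for $n-1$ steps on a $\kappa$-uniform system with
\[
\hS_k=I_n,\qquad I\preceq S_k\preceq(1+\varepsilon)I,\qquad I\preceq\tS_k\preceq(1+\varepsilon)I,\qquad\|B_{N0}\|\le\gamma .
\]
If $B_{N0}$ is replaced by zero in this system, GMRES terminates within $N+1$ steps.
\end{enumerate}
\end{Theorem}
\begin{proof}
(i) By Lemma \ref{lem:admissible} and Theorem \ref{thm:threshold}, we must decide which $\beta\le1$ are admissible for all $N$. The numbers $c_N,c_{N-1},\dots,c_1$ are the successive iterates of $c\mapsto\beta/(2-c)$, started at $0$. These iterates increase to the limit $1-\sqrt{1-\beta}\le1$, so the recurrence cannot stop at any $k\ge1$. At $k=0$ the condition is $\beta+c_1+\beta/2\le2$. It holds for all $N$ if and only if $3\beta/2\le1+\sqrt{1-\beta}$, that is, $\beta\le8/9$.

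(ii) Let $s>0$ and $W=\diag\bigl((1+s)^{-1}I,I,\dots,I\bigr)$. We have $-M(-1-s)=sI+E+R-(1+s)R^*$. After multiplication by $W$, the two edges at vertex $0$ contribute nothing to the Hermitian part. Since $\|R_{k,k-1}\|\le1$,
\begin{align*}
-\re\fu^*WM(-1-s)\fu
&\ge s\Bigl(\frac{\|\fu_0\|^2}{1+s}+\sum_{k=1}^N\|\fu_k\|^2-\sum_{k=2}^N\|\fu_{k-1}\|\,\|\fu_k\|\Bigr)\\
&\ge s\min\Bigl\{\frac1{1+s},\,1-\cos\frac\pi{N+1}\Bigr\}\|\fu\|^2 .
\end{align*}
Thus $-s$ is not an eigenvalue. As $\|W\|\le1$, Lemma \ref{lem:robust} applies.

(iii) Put $\eta=\varepsilon/2$ and $b=\sqrt{1+\eta}$, so that $\gamma=40b^{-N/2}$. Consider the models
\[
e_0=1,\qquad e_k=0,\quad r_{k,k-1}=b\quad(k\ge1),\qquad r_{N0}=g,\quad|g|\le\gamma .
\]
By Lemma \ref{lem:cycle},
\begin{equation}\label{eq:perdet}
\det M(\mu)=V_{N+1}-\mu|g|^2U_{N-1}-b^N\bigl(g\mu^N+\overline g\mu\bigr).
\end{equation}
Here $V_k$ and $U_k$ both satisfy $X_{k+1}=(1+\mu)X_k-b^2\mu X_{k-1}$, with $V_0=U_0=1$, $V_1=\mu$ and $U_1=1+\mu$. They are instances of the polynomials of \cite[Definition 1]{BBP}.

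We first check the Schur complements. Setting $\mu=-1$ in \eqref{eq:perdet} gives $\det(E+R-R^*)=b^{N-1}|b+g|^2$. The pivots are therefore $1,b^2,1,\dots,b^2,1,|b+g|^2$. The incomplete Schur complements are $1,b^2,\dots,b^2,b^2+|g|^2$. As $|g|\le\varepsilon/8$, all these numbers lie in $[1,1+\varepsilon]$. In particular, the matrices $E+R-R^*$ form a compact family of nonsingular matrices, which gives $\kappa$.

Now let $|\lambda|=17$, so that $16\le|\mu|\le18$. For either sequence write $X_k/X_{k-1}=\mu+\xi_k$. Then $\xi_1\in\{0,1\}$ and
\[
\xi_{k+1}=-\eta+\frac{b^2\xi_k}{\mu+\xi_k}.
\]
If $|\xi_k|\le1$, then $|\xi_{k+1}|\le\eta+|\xi_k|/10\le1$. By induction, $|\xi_k|\le2\eta+10^{1-k}$. Since $(1+\eta/8)^4\le1+\eta$, we obtain for $k\le N+1$
\[
|X_k|\le|\mu|^k\Bigl(1+\frac\eta8\Bigr)^{N+1}\prod_{l\ge1}\Bigl(1+\frac{10^{1-l}}{16}\Bigr)\le2b^{N/2}|\mu|^k .
\]
For $|g|=\gamma$, the term $b^Ng\mu^N$ in \eqref{eq:perdet} has modulus $40b^{N/2}|\mu|^N$. The other three terms have total modulus at most $(36+2+40/256)\,b^{N/2}|\mu|^N$. By Lemma \ref{lem:winding}, $\lambda$ is an eigenvalue for some $|g|\le\gamma$, and Lemma \ref{lem:stagnation} gives the stagnation.

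Finally, without the corner block, $T$ is the Kronecker product of a matrix of order $N+1$ with $I_n$. Its minimal polynomial has degree at most $N+1$.
\end{proof}

\subsection{Stagnation with exact Schur complements}
For a path with $\hS_k=S_k$, the matrix $\cA\cP^{-1}$ is unit lower block-triangular, so GMRES terminates within $N+1$ steps. In the presence of one unbalanced cycle, there need be no bound at all.

\begin{Theorem}\label{thm:six}
Let $G$ have six vertices and the edges $0\to1$, $0\to2$, $2\to3$, $2\to4$, $4\to5$ and $0\to5$. There is an absolute constant $\kappa$ such that, for every even $n$, GMRES stagnates for $n-1$ steps on a $\kappa$-uniform system with pattern $G$ and $\hS_k=S_k=I_n$ for all $k$.
\end{Theorem}
\begin{proof}
For $|g|\le3$ take
\[
E=\diag(1,0,1,0,1,0),\qquad r_{10}=r_{32}=r_{54}=1,\qquad r_{20}=r_{42}=10,\qquad r_{50}=g .
\]
The rows and columns of $E+R-R^*$ with indices $1$ and $3$ each contain a single non-zero entry. Expanding along them shows that all leading principal minors equal $1$. Hence $S_k=I$ for all $k$, and compactness gives $\kappa$.

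Let $|\lambda|=17$. Eliminating the vertices $1$ and $3$ from $M(\mu)$ produces a factor $\lambda^2$ in the determinant. It leaves the cycle $0,2,4,5$, with diagonal entries $\mu^2/\lambda$, $\mu^2/\lambda$, $\mu$ and $\lambda$. Formula \eqref{eq:cycle}, with $p=3$, $q=1$ and $\omega=100g$, yields
\[
-\frac{\det M(\mu)}{100\lambda^2\mu^3}
=g+2-\frac{|g|^2}{\mu}+\frac{\overline g}{\mu^2}-\frac{\mu}{100\lambda}\Bigl(\frac{\mu^2}{\lambda}-|g|^2\Bigr).
\]
For $|g|=3$, the terms after the first have total modulus at most $2+9/16+3/256+3/10<3$. Lemmas \ref{lem:winding} and \ref{lem:stagnation} complete the proof.
\end{proof}

\section{Conclusions}\label{sec:conc}

Among the patterns \eqref{eq:A}, the disc bound and the positivity of the real eigenvalues proved in \cite{BBP} extend to the consistently ordered ones and to no others. These include all trees, and in particular the arrow-shaped pattern. The same condition characterizes the robustness of GMRES. For the remaining patterns, the disc bound is restored by the scaling $\tS_k\preceq\beta_*(G)\hS_k$, and the constant cannot be increased. It can also be restored by renumbering the blocks, as in Remark \ref{rem:renumber}.

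Our examples describe the worst case, and they do not predict the behaviour of a particular discretization. Exact full Schur complements fail to give the disc bound for every pattern that is not consistently ordered, but we have shown stagnation with them only for the pattern of Theorem \ref{thm:six}. It remains open to describe all patterns for which this stronger failure occurs.

\end{document}
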